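# On the Computational Cost of Dimension-Free Rates in Compositional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional regression concerns functions assembled from a bounded number of smooth components, each with few arguments. Its minimax rate is $n^{-2/(2+\kappa)}$, where $\kappa$ is the largest ratio of a component's number of arguments to its smoothness. The input dimension does not appear, which has made this rate a standard explanation for the success of deep learning. However, the estimators that attain it rely on global nonconvex optimization, and the running time that the rate requires has remained unknown.

This work determines that running time. Let $\beta_0\ge1$ be the least smoothness of a component. We construct an estimator that runs in time $\exp(O(n^\tau))$ and has risk $\widetilde O(n^{-2/(2+\kappa)}+n^{-2\beta_0\tau/\kappa})$, in every dimension and for every design. No better dimension-free exponent is possible if local pseudorandom generators with nearly exponential security exist. The same lower bound holds unconditionally for polynomial estimators of degree $n^\tau$. Hence exhaustive search has the optimal time exponent when $\beta_0=1$, and otherwise its exponent can be divided by exactly $\beta_0$. For Lipschitz components of a common arity, we also obtain matching bounds in every fixed dimension, for low-degree estimators or under a stronger assumption.

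## 1 Introduction

Nonparametric regression has long been known to suffer from the curse of dimensionality. A $\beta$-smooth function of $d$ variables cannot be estimated faster than $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). Structural assumptions are the usual remedy, and *composition* is among the most flexible of them: the target is computed by a small circuit whose gates are unknown smooth functions of a few variables.

The statistical theory of such models is well developed. Horowitz & Mammen (2007) obtained one-dimensional rates for nested additive models with unknown links, and Baraud & Birgé (2014) treated composite functions by model selection. Bauer & Kohler (2019), Schmidt-Hieber (2020) and Kohler & Langer (2021) then showed that least squares over deep networks converges at a rate whose exponent does not involve $d$.

These guarantees presuppose that a nonconvex criterion has been minimized almost globally. To our knowledge, the only general way to obtain them is to search through a net of the model, which takes time exponential in its metric entropy. This raises a question: *how much computation does the dimension-free rate require, and what rate remains attainable with less?*

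Two difficulties stand in the way. First, the gates are not identifiable and their contributions can cancel, so a good fit does not provide good parameters around which to linearize. Second, the dimension and the circuit size are constants. A hard problem must therefore be encoded in the fine structure of the gates, and a sharp bound requires that the encoding waste no polynomial factor.

### 1.1 Contributions

We answer the question in three steps. First, we show that any model that is polynomial in its parameters can be fitted by a semidefinite program whose error is governed by a count of monomials, with no conditioning assumption. Second, we show that a coarse guess of a circuit turns it into such a model, with few enough monomials to preserve the minimax rate. Third, we encode local pseudorandom generators in smooth circuits to show that the cost of the coarse guess cannot be avoided.

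The outcome is the exact dimension-free trade-off between time and risk. It depends on the least smoothness $\beta_0$, which the minimax rate does not reveal. The lower bounds for general algorithms are conditional on stated cryptographic assumptions. The upper bounds and the low-degree lower bounds are unconditional.

### 1.2 Notation

We write $|\cdot|$ for the maximum norm of a vector or the size of a set, and $\|\cdot\|$ for the Euclidean norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex vectors. Constants $C$ may depend on the fixed parameters of the problem, including $d$ and the circuit size. The notation $\widetilde O$ also hides powers of $\log n$ or $\log(1/\epsilon)$. "SOS" stands for a sum of squares of real polynomials.

## 2 Background

### 2.1 Compositional Models

We observe
$$Y_i=f(X_i)+Z_i,\qquad i=1,\dots,n,$$
where the $X_i$ are drawn from a design distribution $\mu$ on $[0,1]^d$, the $Z_i$ are standard Gaussian, and all are independent.

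Fix $B\ge1$. A *gate of type* $(\beta,t)$ is a function $g:\mathbb R^t\to\mathbb R$ whose derivatives of orders $0,\dots,q=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $B$. Fix a finite set of types $\mathcal T\subset[1,\infty)\times\mathbb N$, and put
$$\kappa=\max_{(\beta,t)\in\mathcal T}\frac t\beta,\qquad \beta_0=\min_{(\beta,t)\in\mathcal T}\beta .$$
The class $\mathcal F_{d,K}$ consists of the functions $f=u_{d+K}$, where $u_i=x_i$ for $i\le d$ and
$$z_j=A_j(u_1,\dots,u_{d+j-1})^\top,\qquad u_{d+j}=g_j(z_j),\qquad j=1,\dots,K. \tag{1}$$
Each $g_j$ has a type $(\beta_j,t_j)\in\mathcal T$, and each matrix $A_j$ has entries in $[-B,B]$. The gates, types and matrices are unknown. Every $z_j$ is bounded by $C$ and is $C$-Lipschitz in $x$.

**Example - Hierarchical Composition Models.** Matrices that select coordinates give the models of Kohler & Langer (2021) with smoothness at least one. Conversely, if some type has $t\ge2$, linear forms can be built from addition gates. Our lower bounds then apply to those models too.

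**Example - Unknown Links.** The type $(\beta,1)$ covers $g(\sum_i g_i(x_i))$, projection pursuit, and networks with unknown univariate activations.

### 2.2 Minimax Rates and Computational Budgets

With $X_0\sim\mu$ independent of the sample, define
$$\mathcal R(\hat f)=\sup_\mu\ \sup_{f\in\mathcal F_{d,K}}\mathbb E\big(\hat f(X_0)-f(X_0)\big)^2 .$$
The following bound applies because $\mathcal F_{d,K}$ contains a Hölder ball of each type.

**Theorem 2.1 (Stone, 1982).** *If $d\ge t$ for every $(\beta,t)\in\mathcal T$, then every estimator has $\mathcal R(\hat f)\ge cn^{-2/(2+\kappa)}$ for some $c>0$, already under the uniform design.*

Schmidt-Hieber (2020) and Kohler & Langer (2021) attain this rate for hierarchical composition models, up to logarithms. An $\epsilon$-net has $\exp(O(\epsilon^{-\kappa}))$ elements, so exhaustive search attains it in time $\exp(\widetilde O(n^{\kappa/(2+\kappa)}))$.

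We consider two budgets.

- An estimator *runs in time $T$* if a randomized algorithm computes $\hat f(x)$ from $x$ and the sample in $T$ bit operations. The estimate need not belong to $\mathcal F_{d,K}$.
- An estimator *has degree $D$* if $\hat f(x)$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may depend arbitrarily on $x,X_1,\dots,X_n$. Degree $D$ is a common proxy for time $n^{O(D)}$.

## 3 Time–Sample Analysis of Compositional Regression

We start with a general tool. Let $w_\iota:\mathbb R^P\to\mathbb R^n$, $\iota\in\mathcal I$, be finitely many polynomial maps of degree at most $m$. Let $\mathcal M_\iota$ consist of $1$ and the monomials occurring in $w_\iota$. Let $\mathcal M_\iota^k$ be the set of products of $k$ members of $\mathcal M_\iota$, and define
$$D_k=\sum_{\iota\in\mathcal I}|\mathcal M_\iota^k| .$$

**Lemma 3.1 (Polynomial Models).** *Let $y=w^*+b+\xi$, where $w^*=w_{\iota^*}(\theta^*)$ is fixed and $b$ is any random vector. Suppose that $\mathbb E\Psi(\xi)\le\mathbb E\Psi(\nu Z)$ for every convex $\Psi\ge0$, where $Z\sim N(0,I_n)$. For every integer power of two $k\ge1$, there is an algorithm whose output satisfies*
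$$\mathbb E\|\hat w-w^*\|^2\le128\,\nu^2kD_k^{1/k}+8\,\mathbb E\|b\|^2+12 .$$
*Suppose also that $y$ and the coefficients are rational, and that $L\ge2$ bounds their magnitudes and bit lengths as well as $n$, $P$ and $|\theta^*|$. Then the running time is $|\mathcal I|L^{O_m(k)}$.*

The proof is in Appendix A. For a single model, $kD_k^{1/k}=O_m(k(1+P/k)^m)$. The lemma thus interpolates between linearization, with error $P^m$, and exhaustive search, with error $P$.

The next lemma produces polynomial models for $\mathcal F_{d,K}$.

**Lemma 3.2 (Approximation).** *Let $0<\epsilon\le1/2$, let $Q\subset[0,1]^d$ be a closed dyadic cube of side $H\ge\epsilon$, and put*
$$h=\epsilon^{1/\beta_0},\qquad r=\max_{(\beta,t)\in\mathcal T}\big(1+Hh^{-1/\beta}\big)^t. \tag{2}$$
*There is an explicit list of $\exp(O(r\log(1/\epsilon)))$ models $w_\iota(x;\theta)$, each a polynomial of degree $O(1)$ in $\epsilon^{-O(1)}$ parameters $\theta$, such that:*

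*(a) every $f\in\mathcal F_{d,K}$ is within $\widetilde O(\epsilon)$, uniformly on $Q$, of some $w_\iota(\cdot\,;\theta^*)$ with $|\theta^*|\le C$;*

*(b) evaluated at any finite list of points of $Q$, the models satisfy $D_k^{1/k}\le C(h/\epsilon)^\kappa$ whenever $k\ge r\log(1/\epsilon)$.*

*Given $\iota$ and a rational $x$, the coefficients are computable in time polynomial in $1/\epsilon$ and the length of $x$.*

The proof is in Appendix B. The list only has to specify the circuit to the coarse accuracy $h$, which is the source of the saving.

We now turn to hard instances. Fix a type $(\beta,t)\in\mathcal T$, matrices $\ell_1,\dots,\ell_J\in\mathbb Z^{t\times d}$ and a predicate $\varphi:\{0,1\}^J\to\{\pm1\}$. Tables $S_j:\mathbb Z^t\to\{0,1\}$ define the signs
$$\sigma_v=\varphi\big(S_1(\ell_1v),\dots,S_J(\ell_Jv)\big),\qquad v\in\mathbb Z^d. \tag{3}$$

**Lemma 3.3 (Embedding).** *There are $K$, $c>0$ and a nonzero smooth $\mathbb Z^d$-periodic $\psi:\mathbb R^d\to[0,1]$ such that, for all $N\in\mathbb N$ and all tables, $\mathcal F_{d,K}$ contains*
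$$f_\sigma(x)=cN^{-\beta\beta_0}\,\psi(Nx)\,\sigma_{\lfloor Nx\rfloor}. \tag{4}$$

**Proof:** Choose $0<c_0\le1/4$ so that $|\ell_jx|\le1/4$ for all $j$ whenever $|x|\le c_0$. Fix three smooth functions:

- a nonzero $1$-periodic $\chi:\mathbb R\to[0,1/(2d)]$ that vanishes outside $\mathbb Z+[0,c_0]$;
- a function $\chi_0$ supported in $(-1/2,1/2)^t$ and equal to $1$ on $[-1/4,1/4]^t$;
- a compactly supported $G$ with $G(i+s)=\varphi(i)s^d/d!$ for $s\in[0,1/2]$ and integers $0\le i<2^J$, where $i$ is identified with its binary digits.

Set $U(x)=\sum_j2^{j-1}\sum_{e\in\mathbb Z^t}S_j(e)\chi_0(N\ell_jx-e)$, and form the mixed difference
$$\Delta(x)=\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}\,G\Big(U(x)+\sum_{i\in I}\chi(Nx_i)\Big).$$
If some $\chi(Nx_i)$ is zero, the terms cancel in pairs. Otherwise $|Nx-v|\le c_0$ for $v=\lfloor Nx\rfloor$, so $U(x)$ is the integer with digits $S_j(\ell_jv)$. The mixed difference of $s^d/d!$ is the product of its $d$ steps. In both cases $\Delta(x)=\sigma_v\psi(Nx)$, where $\psi(x)=\prod_i\chi(x_i)$.

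If $g$ has bounded derivatives up to order $\lceil\beta\rceil$, then $c'\lambda^{-\beta}g(\lambda\,\cdot)$ is a gate of smoothness $\beta$ for all $\lambda\ge1$, with $c'$ depending only on those bounds. Hence $J+d$ gates of type $(\beta,t)$, reading $c_0\ell_jx$ or $x_i$, compute the summands of $U$ and the values $\chi(Nx_i)$, all multiplied by $c_1N^{-\beta}$.

Next, $2^d$ copies of the gate $c_2N^{-\beta\beta_0}G(N^\beta\,\cdot/c_1)$, of smoothness $\beta_0$, compute the scaled terms of $\Delta$. A last gate, linear near zero, reads their signed sum. ∎

A hypergraph whose edges are $J$-tuples of distinct vertices is *$(s,\gamma_0)$-expanding* if every set of $i\le s$ edges covers at least $(1-\gamma_0)Ji$ vertices. We regard $\Omega\subset\mathbb Z^d$ as the hypergraph with an edge $((j,\ell_jv))_{j\le J}$ for each $v\in\Omega$.

**Lemma 3.4 (Expansion).** *Let $d>t$ and $\gamma_0,\eta\in(0,1)$. For every sufficiently large $J$, there are matrices $\ell_1,\dots,\ell_J$ with the following property. Let $1\le s\le N^t$ and $p=N^{-\eta}s^{1-d/t}$. If a random set $\Omega\subset\{0,\dots,N-1\}^d$ satisfies $\Pr(E\subset\Omega)\le p^{|E|}$ for every $E$, then it is $(s,\gamma_0)$-expanding with probability $1-O(N^{-\eta/3})$.*

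The proof is in Appendix C. To treat general algorithms, we use pseudorandomness. A sequence of generators *fools* a class of circuits if their advantage in distinguishing its output from uniform bits tends to zero.

**Assumption 3.5 (Local Generators).** For all $\gamma>0$ and $c>1$, there are a constant $J$ and generators from $M$ bits to $\lceil M^c\rceil$ bits, with each output depending on $J$ inputs, that fool circuits of size $\exp(M^{1-\gamma})$.

The usual candidate is the generator of Goldreich (2000), which applies a fixed predicate to the seed bits on each edge of a random hypergraph. For suitable predicates, the attacks known to us need time $\exp(M^{1-O(c/J)})$; see Applebaum & Lovett (2018) and Raghavendra et al. (2017). The assumption is quantitatively stronger than the subexponential security used by Jain et al. (2021).

For the fixed-dimension result only, we use a stronger hypothesis, of the kind proposed by Goldreich (2000) and Applebaum & Raykov (2016).

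**Assumption 3.6 (Generators on Expanders).** There is $\gamma_0\in(0,1/2)$ such that, for all $\gamma>0$ and $c>1$, there are arbitrarily large $J$ and a $J$-ary predicate with the following property. On any $(s,\gamma_0)$-expanding hypergraphs with at most $s^c$ edges, Goldreich's generator fools circuits of size $\exp(s^{1-\gamma})$ as $s\to\infty$.

**Theorem 3.7 (Main Result).** *For $\tau>0$, let*
$$a^*(\tau)=\min\Big\{\frac{2}{2+\kappa},\ \frac{2\beta_0\tau}{\kappa}\Big\}.$$

*(i) For all $d$ and $K$, some estimator runs in time $\exp(O(n^\tau))$ and has $\mathcal R(\hat f)=\widetilde O(n^{-a^*(\tau)})$.*

*(ii) Under Assumption 3.5, for every $a>a^*(\tau)$ there are constants $d,K$ such that every estimator running in time $\exp(O(n^\tau))$ has $\mathcal R(\hat f)\ge n^{-a}$ for all large $n$.*

*(iii) The conclusion of (ii) holds unconditionally for estimators of degree $n^\tau$, already under the uniform design.*

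Thus, under Assumption 3.5, the minimax exponent is attainable for all $d$ and $K$ exactly when
$$\tau\ \ge\ \tau^*=\frac{\kappa}{\beta_0(2+\kappa)} .$$
Below this threshold, computation limits the risk to about $(\log T)^{-2\beta_0/\kappa}$. The next theorem tracks the dependence on $d$.

**Theorem 3.8 (Fixed Dimension).** *Let $\mathcal T=\{(\beta,t)\}$, $d>t$ and $0<\tau\le\tau^*$. Put*
$$a_-=\frac{2\beta^2\,(1+\tau(d-t)/t)}{2\beta^2+d+(\beta-1)t},\qquad a_+=\frac{2\beta^2\,(1+\tau(d-t)/t)}{2\beta^2+d}.$$

*(i) For every $K$, risk $\widetilde O(n^{-a_-})$ is attainable in time $\exp(O(n^\tau))$.*

*(ii) For every $a>a_+$, there is $K$ such that every estimator of degree $n^\tau$ has $\mathcal R(\hat f)\ge n^{-a}$ for all large $n$, already under the uniform design. Under Assumption 3.6, every estimator running in time $\exp(O(n^\tau))$ also has $\mathcal R(\hat f)\ge n^{-a}$ for all large $n$.*

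For $\beta=1$ the two exponents coincide. The optimal exponent then rises linearly in $\tau$, from the unstructured value $2/(2+d)$ to the minimax value $2/(2+t)$. For $\beta>1$ their ratio is $1+(\beta-1)t/(2\beta^2+d)$, and we do not claim that either is exact at finite $d$.

**Proof Sketch.** For the upper bounds, we partition the domain into cubes of side $H$ and apply Lemma 3.1 to the models of Lemma 3.2. Randomly erasing responses converts the in-sample bound into a prediction bound. Taking $H=1$ gives risk $\widetilde O(\epsilon^2+\epsilon^{-\kappa}/n)$ in time $\exp(\widetilde O(\epsilon^{-\kappa/\beta_0}))$.

For the lower bounds, Lemma 3.3 stores a seed of length $M=N^t$ in a function of amplitude about $M^{-\beta_0/\kappa}$, using a type that attains $\kappa$. An estimator with much smaller error would distinguish the signs of this function from random ones. Lemma 3.4 controls how many signs can be used in dimension $d$. ∎

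Complete proofs are in Appendix D.

## 4 Related Works

The closest statistical results are those of Schmidt-Hieber (2020) and Kohler & Langer (2021), which do not bound running time. First-order methods for related additive index models have been shown to reach stationary points (Peng et al., 2026). Juditsky et al. (2009) studied two-layer compositions in the supremum norm. Their observation that composition produces simple local models, indexed by a nuisance parameter, precedes Lemma 3.2. Our truncation by total level follows the sparse-grid principle of Smolyak (1963).

Lemma 3.1 uses the sum-of-squares hierarchy (Parrilo, 2000; Lasserre, 2001), which Barak & Moitra (2016) applied to prediction through Rademacher complexity. Subexponential trade-offs are known for random constraint satisfaction and random tensors (Raghavendra et al., 2017; Bhattiprolu et al., 2017). Controlling a maximum through the dimension of a span of tensor powers is an idea of Barvinok (2002). We use it to bound the noise in proportion to the fitting error, which is what tolerates cancellation between gates.

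Daniely & Vardi (2021) derived hardness of learning from local generators in growing dimension. Lemma 3.4 uses the Wronskian argument for subspace designs (Guruswami & Kopparty, 2016) and a discrete Brascamp–Lieb inequality (Christ et al., 2013). Brakensiek et al. (2025) combined such tools for list recovery. Our degree bound follows the estimation framework of Schramm & Wein (2022) and adapts the comparison with erasure channels of Polyanskiy & Wu (2020). Degree bounds alone do not imply running-time bounds (Mao, 2026), which is why we also give reductions.

## 5 Numerical Illustration

The table evaluates the formulas above. Its last two columns give the exponent $\tau$ at which each method reaches the minimax rate.

| Types $\mathcal T$ | Minimax rate | Exhaustive search | Theorem 3.7 |
|---|---|---|---|
| $\{(2,1)\}$ | $n^{-4/5}$ | $1/5$ | $1/10$ |
| $\{(1,2)\}$ | $n^{-1/2}$ | $1/2$ | $1/2$ |
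| $\{(2,4)\}$ | $n^{-1/2}$ | $1/2$ | $1/4$ |
| $\{(2,4),(1,1)\}$ | $n^{-1/2}$ | $1/2$ | $1/2$ |

The last three classes share one minimax rate. Admitting univariate Lipschitz gates in the last row leaves that rate unchanged, yet doubles the time exponent.

## 6 Conclusion

We determined the dimension-free trade-off between time and risk for compositional regression, with the lower bound resting on local pseudorandom generators. Three questions remain open: the exact trade-off at finite $d$ for smoothness above one, the trade-off for a prescribed small circuit, and sharp cryptographic lower bounds under the uniform design.

## A Proof of Lemma 3.1

### A.1 The Algorithm

For $\lambda=1,2,\dots$ and each $\iota$, put $G(\theta)=\lambda-\|y-w_\iota(\theta)\|^2$. Search for a linear functional $\widetilde{\mathbb E}$ on polynomials in $\theta$ of degree at most $4mk$ such that
$$\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}[p^2]\ge0,\qquad \widetilde{\mathbb E}[Gp^2]\ge0 \tag{5}$$
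whenever the degrees permit. Each search runs the ellipsoid method for $L^{O_m(k)}$ steps. At the first success, return $\hat w=\widetilde{\mathbb E}w_\iota$.

We claim that the search succeeds for $\iota=\iota^*$ and $\lambda=\lceil\|y-w^*\|^2\rceil+2$. Here $G(\theta^*)\ge2$, so $G\ge1$ on a cube of side $\rho=L^{-O_m(1)}$ centered at $\theta^*$. Averaging over this cube gives a functional whose moments are bounded by $L^{O_m(k)}$. Both of its quadratic forms in (5) are at least the mean of $p^2$ over the cube.

An orthonormal product Legendre polynomial of degree $i$ on the cube has coefficient $\ell_1$-norm at most $(CL/\rho)^i$. Expanding $p$ in this basis shows that the mean of $p^2$ is at least $L^{-O_m(k)}$ times the squared $\ell_1$-norm of its coefficients.

Therefore, within the hyperplane $\widetilde{\mathbb E}1=1$, the feasible set contains a ball of radius $L^{-O_m(k)}$ whose center has norm $L^{O_m(k)}$. Positive semidefiniteness has an exact polynomial-time separation oracle. The ellipsoid method thus finds an exactly feasible point in the allotted time (Grötschel et al., 1988, Chapter 3).

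This proves the time bound. It also shows that the returned functional has
$$\lambda\le\|b+\xi\|^2+3. \tag{6}$$

### A.2 Bound the Noise Term

Fix $\iota$, and write $u=w_\iota(\theta)-w^*$ and $S=\|u\|^2$. Define
$$\Phi_\iota(z)=\sup\ \mathcal L\big[\langle z,u\rangle^{2k}\big].$$
The supremum is over linear functionals $\mathcal L$ on polynomials of degree at most $2mk$ that are nonnegative on squares and satisfy $\mathcal L[S^k]\le1$.

The second derivative of $\mathcal L[\langle z,u\rangle^{2k}]$ in a direction $z'$ is a positive multiple of $\mathcal L[(\langle z,u\rangle^{k-1}\langle z',u\rangle)^2]\ge0$. Hence $\Phi_\iota$ is convex.

Let $\Pi$ be the orthogonal projection onto the span of the coefficient tensors of the polynomial $u^{\otimes k}$. Its rank is at most $|\mathcal M_\iota^k|$. For $\zeta=z+\mathrm iz'$,
$$\langle z,u\rangle^{2k}\le\big(\langle z,u\rangle^2+\langle z',u\rangle^2\big)^k=\big|\langle\Pi\zeta^{\otimes k},u^{\otimes k}\rangle\big|^2\le\|\Pi\zeta^{\otimes k}\|^2S^k .$$
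In both inequalities the difference is SOS in $\theta$. The first follows from the binomial theorem, and the second from Lagrange's identity for the real and imaginary parts. Thus $\Phi_\iota(z)\le\|\Pi\zeta^{\otimes k}\|^2$.

Let $z,z'$ be independent standard Gaussian vectors. By Wick's formula, the Hermitian second-moment matrix of $\zeta^{\otimes k}$ is $2^kk!$ times the projection onto symmetric tensors. So $\mathbb E\Phi_\iota(Z)\le(2k)^k|\mathcal M_\iota^k|$. By convexity and homogeneity, $\Phi=\sum_\iota\Phi_\iota(\xi)$ satisfies
$$\mathbb E\Phi\le(2\nu^2k)^kD_k. \tag{7}$$

### A.3 Bound the Estimation Error

Now take the returned $\iota$ and $\widetilde{\mathbb E}$. Put $e=4\|b\|^2+6$ and $V=4\langle\xi,u\rangle+e$. Expanding gives
$$V=S+2G+\|u-2b\|^2+2\big(3+\|b+\xi\|^2-\lambda\big).$$
By (6), every summand other than $2G$ is SOS of degree at most $2m$. Even powers of $G$ are squares. Hence $V^{2k}-S^{2k}$ is an SOS plus $G$ times an SOS, within degree $4mk$, and $\widetilde{\mathbb E}S^{2k}\le\widetilde{\mathbb E}V^{2k}$.

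Moreover, $64^k\langle\xi,u\rangle^{2k}+(2e)^{2k}-V^{2k}$ is a nonnegative univariate polynomial in $\langle\xi,u\rangle$, and so is SOS.

Let $W=(\widetilde{\mathbb E}S^{2k})^{1/2}$. The Cauchy–Schwarz inequality for $\widetilde{\mathbb E}$ gives $\widetilde{\mathbb E}S^k\le W$. Consequently
$$W^2\le64^k\Phi W+(2e)^{2k},\qquad\text{so}\qquad W\le64^k\Phi+(2e)^k .$$
Since $k$ is a power of two, repeated use of Cauchy–Schwarz yields
$$\|\hat w-w^*\|^2\le\widetilde{\mathbb E}S\le W^{1/k}\le64\,\Phi^{1/k}+2e .$$
Jensen's inequality and (7) finish the proof. ∎

## B Proof of Lemma 3.2

Let $\Lambda=\lceil\log_2(h/\epsilon)\rceil$. For $0\le l\le\Lambda$, let $\delta_{jl}$ be the largest power of two not exceeding $(h2^{-l})^{1/\beta_j}$. The half-open dyadic cubes of side $\delta_{jl}$ in $\mathbb R^{t_j}$ are the *level-$l$ cubes* of gate $j$. Because $\beta_j\ge\beta_0\ge1$,
$$\delta_{jl}\ge\tfrac12(\epsilon/2)^{1/\beta_j}\ge h/4. \tag{8}$$
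Write $T_{j,c}$ for the Taylor polynomial of $g_j$ at $c$, of degree $\lceil\beta_j\rceil-1$.

**Step 1: the coarse guess.** An index $\iota$ specifies the following for each gate:

- its type;
- a closed cube $W_j\subset[-C,C]^{t_j}$ of side $O(H)$, with corners on the $H$-grid;
- an approximation of $A_j$;
- a polynomial of degree less than $\beta_j$ on each level-$0$ cube meeting $W_j$.

Entries and coefficients lie on a dyadic grid of mesh comparable to $h$ in $[-C,C]$. There are $O(r)$ of them, so $\log|\mathcal I|\le Cr\log(1/\epsilon)$.

Evaluate (1) with these matrices and piecewise polynomials, projecting the input of gate $j$ onto $W_j$. Call the projected input $\bar z_j(x)$.

Given $f$, choose $\iota$ with the true types, with $W_j\supset z_j(Q)$, and with the rounded true matrices and Taylor polynomials. Each gate is then approximated within $Ch$ on $W_j$. The true gates are Lipschitz, and projection does not increase the distance to $z_j(x)$. Induction on $j$ gives
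$$|\bar z_j(x)-z_j(x)|\le Ch\qquad\text{for }x\in Q. \tag{9}$$

**Step 2: the polynomial model.** Fix $\iota$. The parameters $\theta$ are of two kinds. The entries of the matrices $A_j$ have *weight* $0$. For each level-$l$ cube meeting $W_j$, with center $c$, there is a polynomial $p_{j,l,c}$ of degree less than $\beta_j$, whose coefficients have weight $l$. By (2), there are at most $Cr2^{\kappa l}$ parameters of weight $l$.

Let $c_{jl}(x)$ be the center of the level-$l$ cube containing $\bar z_j(x)$. It does not depend on $\theta$. For a complex variable $\omega$, evaluate (1) with $g_j$ replaced by
$$\sum_{l=0}^\Lambda\omega^l\,p_{j,l,c_{jl}(x)}. \tag{10}$$
The output $F(x;\theta,\omega)=\sum_iF_i(x;\theta)\omega^i$ has degree at most $m=m(K,\mathcal T)$ in $\theta$. Every monomial of $F_i$ has total weight $i$. Define
$$w_\iota(x;\theta)=\sum_{i\le\Lambda}F_i(x;\theta).$$
As $m$ is constant, symbolic expansion takes polynomial time.

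**Step 3: the approximation error.** Take $\iota$ satisfying (9). Let $\theta^*$ consist of the true matrices, the polynomials $p_{j,0,c}=T_{j,c}$, and $p_{j,l,c}=T_{j,c}-T_{j,c'}$ for $l\ge1$. Here $c'$ is the center of the level-$(l-1)$ cube containing $c$. Then $|\theta^*|\le C$.

Fix $x\in Q$, and abbreviate $z=z_j(x)$ and $c=c_{jl}(x)$. By (8) and (9), $|z-c|\le C\delta_{jl}$. Hence the order-$i$ derivatives of $T_{j,c}-T_{j,z}$ at $z$ are at most $C\delta_{jl}^{\beta_j-i}$. For $\lambda\ge1$ and complex $\zeta$ with $|\zeta-z|\le\lambda h$, expanding around $z$ and using (8) gives
$$|T_{j,c}(\zeta)-T_{j,z}(\zeta)|\le C\lambda^{\beta_j}h2^{-l},\qquad |T_{j,z}(\zeta)-g_j(z)|\le C\lambda^{\beta_j}|\zeta-z|. \tag{11}$$

At $\omega=1$, the sum (10) telescopes to $T_{j,c_{j\Lambda}(x)}$. Since $h2^{-\Lambda}\le\epsilon\le h$, (11) shows that an input error $O(\epsilon)$ produces an output error $O(\epsilon)$. By induction,
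$$|F(x;\theta^*,1)-f(x)|\le C\epsilon .$$

On the circle $|\omega|=2$, (11) shows that an input error $\lambda h$ produces an output error of at most $C(\Lambda+1)\lambda^{\beta_j}h$. Induction over the $K$ gates gives $|F(x;\theta^*,\omega)-f(x)|\le C(\Lambda+1)^Ch$. Cauchy's estimate now yields
$$|F_i(x;\theta^*)|\le C(\Lambda+1)^Ch2^{-i}\qquad\text{for }i\ge1 .$$
The discarded terms, with $i>\Lambda$, therefore sum to $\widetilde O(\epsilon)$. This proves (a).

**Step 4: counting monomials.** A member of $\mathcal M_\iota^k$ has degree at most $mk$ and weight at most $\Lambda k$. Summing $2^{-\text{degree}-\kappa\cdot\text{weight}}$ over all monomials gives
$$|\mathcal M_\iota^k|\le2^{(m+\kappa\Lambda)k}\prod_{l=0}^\Lambda\big(1-2^{-1-\kappa l}\big)^{-Cr2^{\kappa l}}\le2^{(m+\kappa\Lambda)k}\,e^{Cr(\Lambda+1)} .$$
For $k\ge r\log(1/\epsilon)$, both $|\mathcal I|$ and $e^{Cr(\Lambda+1)}$ are at most $C^k$. Hence $D_k^{1/k}\le C2^{\kappa\Lambda}\le C(h/\epsilon)^\kappa$. ∎

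## C Proof of Lemma 3.4

Associate with $v\in\mathbb Z^d$ the polynomial $V(z)=\sum_iv_iz^{i-1}$, and define
$$\ell_jv=\big(V(j),V'(j),\dots,V^{(t-1)}(j)\big).$$
Two distinct points agree under fewer than $d$ of these maps.

We use the following theorem of Christ et al. (2013). Let $\phi_j:\mathbb Z^d\to\mathbb Z^{d_j}$ be homomorphisms and let $\alpha_j\in[0,1]$. If $\operatorname{rank}\Gamma\le\sum_j\alpha_j\operatorname{rank}\phi_j(\Gamma)$ for every subgroup $\Gamma\subset\mathbb Z^d$, then $|E|\le\prod_j|\phi_j(E)|^{\alpha_j}$ for every nonempty finite $E\subset\mathbb Z^d$.

**Step 1: closures are small.** Let $\Gamma$ have rank $\rho\ge1$. The Wronskian of a basis of $\Gamma$ is a nonzero polynomial of degree less than $d^2$. If $j$ is not one of its roots, then $\operatorname{rank}\ell_j(\Gamma)=\min(\rho,t)\ge\rho t/d$.

The theorem therefore applies to any $J_0$ of the maps, with the common exponent $\alpha=d/(t(J_0-d^2))$. Choose $J_0>d^2$ so that $\alpha\le1$ and $J_0\alpha\le d/t+\eta/(3t)$.

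Let $\operatorname{cl}(E_0)$ be the set of grid points $v$ with $\ell_jv\in\ell_j(E_0)$ for at least $J_0$ indices $j$. A union bound over the sets of indices gives
$$|\operatorname{cl}(E_0)|\le2^JN^{\eta/3}i^{d/t}\qquad\text{whenever }|E_0|\le i\le N^t. \tag{12}$$

**Step 2: a minimal violating set lies in the closure of a small subset.** Let $E$ be inclusion-minimal among sets covering fewer than $(1-\gamma_0)J|E|$ vertices, and put $i=|E|$. By minimality, each $v\in E$ shares more than $\gamma_0J$ of its vertices with other members of $E$. So $v$ has at least $\gamma_0J/d$ distinct partners in $E$, agreeing with it at distinct indices.

Sample each point of $E$ independently with probability $\varrho=\eta/(6d)$. For large $J$, a given point has fewer than $J_0$ sampled partners with probability at most $\varrho$. Add all such points to the sample, and call the result $E_0$. Then $E\subset\operatorname{cl}(E_0)$, and some outcome has $|E_0|\le2\varrho i$.

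**Step 3: the union bound.** There are at most $N^{2\varrho di}=N^{\eta i/3}$ choices for the nonempty set $E_0$. By (12), each closure has at most $(e2^JN^{\eta/3}i^{d/t-1})^i$ subsets of size $i$. The probability that $\Omega$ is not expanding is thus at most
$$\sum_{1\le i\le s}\big(e2^JN^{2\eta/3}i^{d/t-1}p\big)^i\le\sum_{i\ge1}\big(e2^JN^{-\eta/3}\big)^i ,$$
which is $O(N^{-\eta/3})$ for large $N$. ∎

## D Proofs of Theorems 3.7 and 3.8

### D.1 The Upper Bounds

Take $1/n\le\epsilon\le1/2$ and a power of two $H\in[\epsilon,1]$. Let $k$ be the least power of two that is at least $\max\{1,r\log(1/\epsilon)\}$. Partition $[0,1]^d$ into cubes of side $H$.

To predict at $X_0$, draw independent fair bits $R_i$. Set $y_i=2R_iY_i$ for $i\ge1$ and $y_0=0$. List, in random order, those of $X_0,\dots,X_n$ that lie in the cube of $X_0$. Apply Lemma 3.1 to the models of Lemma 3.2 evaluated at these points, and return the coordinate belonging to $X_0$.

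To make the inputs rational, first clip the $Y_i$ to $[-n,n]$ and round all data down to a dyadic grid of mesh between $1/(2n)$ and $1/n$. Then $L=n^{O(1)}$, and the running time is $\exp(O(r\log^2n))$.

For the analysis, consider the symmetric experiment in which $X_0$ also has a response, $y_0=2R_0Y_0$, and the procedure is run in every cube. Conditioning on $R_0=0$ recovers our estimator. By exchangeability, its risk is at most
$$\frac2{n+1}\,\mathbb E\sum_{i=0}^n\big(\hat w_i-f(X_i)\big)^2 ,$$
computed in the symmetric experiment.

Condition on the covariates. Before rounding and clipping, $y_i=f(X_i)+\xi_i$ with
$$\xi_i=(2R_i-1)f(X_i)+2R_iZ_i .$$
By Jensen's inequality, none of the following operations decreases the mean of a convex function of $\xi$.

1. Given the $R_i$, add centered Gaussians of variance $4(1-R_i)$. The Gaussian part becomes $N(0,4)$, independent of $R_i$.
2. Replace each sign $2R_i-1$ by $\sqrt{\pi/2}$ times a standard Gaussian with that sign.
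3. Add centered Gaussians to make all variances equal to $\nu^2=4+\pi B^2/2$.

So the noise condition of Lemma 3.1 holds. We put the approximation, rounding and clipping errors into $b$. Since $f$ is bounded and Lipschitz, $\mathbb Eb_i^2=\widetilde O(\epsilon^2)$. Summing over the $H^{-d}$ cubes gives
$$\mathcal R(\hat f)=\widetilde O\Big(\epsilon^2+\frac{H^{-d}\,r\,(h/\epsilon)^\kappa}{n}\Big). \tag{13}$$

Let $r_0=n^\tau/\log^2n$. For Theorem 3.7(i), take $H=1$ and $\epsilon=\max\{n^{-1/(2+\kappa)},r_0^{-\beta_0/\kappa}\}$. Then $r=O(h^{-\kappa})=O(r_0)$, and (13) becomes $\widetilde O(\epsilon^2+\epsilon^{-\kappa}/n)=\widetilde O(n^{-a^*(\tau)})$.

For Theorem 3.8(i), take $\epsilon=n^{-a_-/2}$, $\delta=\epsilon^{1/\beta^2}$ and $H\asymp\delta r_0^{1/t}$. The condition $\tau\le\tau^*$ is equivalent to $a_-/(2\beta^2)\ge\tau/t$, so $\epsilon\le H\le1$ for large $n$. Now $r\asymp r_0$, and the second term of (13) is of order
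$$\delta^{-d-(\beta-1)t}\,r_0^{1-d/t}/n=\widetilde O(\epsilon^2).$$

### D.2 From Pseudorandomness to Risk

In the rest of the proof, $(\beta,t)$ is a type with $t/\beta=\kappa$. Put $\alpha=\beta\beta_0$, let $\epsilon=cN^{-\alpha}$ be the amplitude in (4), and let $c_\psi=\int_{[0,1]^d}\psi^2>0$.

**Claim.** *Let $N=n^{\Theta(1)}$, and let $\Omega\subset\{0,\dots,N-1\}^d$ satisfy $n\epsilon^2=o(|\Omega|)$. Suppose that, for some distribution of tables, the signs $(\sigma_v)_{v\in\Omega}$ in (3) fool circuits of size $\exp(O(n^\tau))$. Then every estimator running in time $\exp(O(n^\tau))$ has $\mathcal R(\hat f)\ge(c_\psi/2-o(1))\epsilon^2$.*

Let $\mu$ be uniform on the union of the cells $(v+[0,1)^d)/N$, $v\in\Omega$. Given any string $\sigma\in\{\pm1\}^\Omega$, simulate a sample from $f_\sigma$ and a fresh point $X_0$. Run the estimator, and accept with probability
$$\min\big\{1,\ (\hat f(X_0)-f_\sigma(X_0))^2/\epsilon^2\big\}.$$
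With $\Omega$ and a table of $\psi$ to inverse-polynomial accuracy built in, a circuit of size $\exp(O(n^\tau))$ implements this test up to an error $o(1)$. For signs of the form (3), Lemma 3.3 bounds the acceptance probability by $\mathcal R(\hat f)/\epsilon^2$.

Now let $\sigma$ be uniform. Put $v=\lfloor NX_0\rfloor$, and let $n_v$ count the sample points in that cell. Given the covariates and the other signs, the two data distributions for $\sigma_v=\pm1$ are within total variation $\epsilon\sqrt{n_v}$. So $\sigma_v\hat f(X_0)\le0$ with conditional probability at least $(1-\epsilon\sqrt{n_v})/2$.

On that event the test accepts with probability at least $\psi(NX_0)^2$. Since $\mathbb En_v=n/|\Omega|$, it accepts overall with probability at least $c_\psi/2-o(1)$. Comparing the two acceptance probabilities proves the claim.

### D.3 Proof of Theorem 3.7(ii)

By Theorem 2.1, it suffices to treat $a>2\beta_0\tau/\kappa=2\alpha\tau/t$. Choose $\tau'>\tau$ with $2\alpha\tau'/t<a$, and then $\gamma>0$ with $\tau'(1-\gamma)>\tau$. Put $N=\lceil n^{\tau'/t}\rceil$ and $M=N^t$. Assumption 3.5 provides a generator of constant locality $J$, with at least $n^2$ outputs, that fools circuits of size $\exp(O(n^\tau))$.

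Keep only the outputs that use the most frequent of the $2^{2^J}$ predicates. Index the seed by $\{0,\dots,N-1\}^t$. Each retained output is then described by its tuple of inputs, a point $v\in\{0,\dots,N-1\}^{Jt}$. These points are distinct for large $n$, since two identical outputs would break the generator.

Let $\Omega$ be the set of these points and let $d=Jt$. Let $\ell_j$ select the $j$th block of $t$ coordinates, and let every table equal the seed, extended by zero. The claim gives a risk of order at least $n^{-2\alpha\tau'/t}$, which exceeds $n^{-a}$ for large $n$.

### D.4 Proofs of Theorems 3.8(ii) and 3.7(iii)

Let $d>t$ and $\tau\le\tau^*$, and put
$$\vartheta_0=\frac{1+\tau(d-t)/t}{2\alpha+d}.$$
We prove both lower bounds for every $a>2\alpha\vartheta_0$. For a single type, this is Theorem 3.8(ii). Theorem 3.7(iii) also follows, because $2\alpha\vartheta_0\to2\beta_0\tau/\kappa$ as $d\to\infty$, and Theorem 2.1 covers $\tau>\tau^*$.

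**Parameters.** Choose $\vartheta_0<\vartheta<a/(2\alpha)$ and $N=\lceil n^\vartheta\rceil$, so that $n^{-a}=o(\epsilon^2)$. Since $\tau\le\tau^*\le t/(2\alpha+t)$, we have $\vartheta>\vartheta_0\ge\tau/t$. We can therefore choose $\tau'\in(\tau,\vartheta t)$ and $\eta\in(0,1)$ with
$$\vartheta(d-\eta)-\tau'(d/t-1)>\max\{1-2\alpha\vartheta,\,0\}.$$
Put $s=\lceil n^{\tau'}\rceil\le N^t$ and $p=N^{-\eta}s^{1-d/t}$. Then
$$n\epsilon^2+1=o(pN^d). \tag{14}$$

**General algorithms.** Choose $\gamma>0$ with $\tau'(1-\gamma)>\tau$. Note that $N^d\le s^{O(1)}$, with an exponent independent of $J$. Take a predicate from Assumption 3.6 with $J$ large enough for Lemma 3.4.

Include each grid point independently with probability $p$. By Lemma 3.4 and Chebyshev's inequality, some outcome $\Omega$ is $(s,\gamma_0)$-expanding and has $|\Omega|\ge pN^d/2$. With uniform tables, (3) is Goldreich's generator on this hypergraph. The claim in Appendix D.2 applies by (14) and gives the result.

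**Estimators of degree $n^\tau$.** Use Lemma 3.4 with $\gamma_0=1/4$, the parity predicate, uniform tables and the uniform design. Write $v_i=\lfloor NX_i\rfloor$.

We first replace Gaussian noise by erasures. Given the covariates, $Y_i\sim N(\sigma_{v_i}\mu_i,1)$ with known $\mu_i\in[0,\epsilon]$. Put $p_0=2\epsilon^2$ and $e_i=R_i\sigma_{v_i}$, where the $R_i$ are now independent Bernoulli variables with mean $p_0$. For a univariate polynomial $g$, let $m_\pm=\mathbb Eg(\pm\mu_i+Z_i)$ and define
$$(\mathcal J_ig)(e_i)=\frac{m_++m_-}2+\frac{m_+-m_-}{2p_0}\,e_i .$$
The map $\mathcal J_i$ is linear, fixes constants, and does not depend on the sign. For either sign, $\mathcal J_ig$ has the same mean as $g(Y_i)$ and variance at most $(m_+-m_-)^2/(4p_0)$.

Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives, for large $n$,
$$(m_+-m_-)^2\le(e^{4\mu_i^2}-1)\operatorname{Var}g(Y_i)\le4p_0\operatorname{Var}g(Y_i).$$
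So $\mathcal J_i$ is a mean-preserving $L^2$ contraction for either sign. The same holds for the tensor product of the $\mathcal J_i$, for every fixed choice of tables. This product turns $\hat f(X_0)$ into a polynomial $\tilde f$ of degree at most $n^\tau$ in $e_1,\dots,e_n$, with no larger risk.

Let $\Omega=\{v_i:i\ge1,\ R_i=1\}$. Distinct cells must be hit by distinct indices, so (14) gives
$$\Pr\big(E\subset\Omega\cup\{v_0\}\big)\le\big((np_0+1)/N^d\big)^{|E|}\le p^{|E|}.$$
With probability $1-o(1)$, therefore, $\Omega\cup\{v_0\}$ is $(s,1/4)$-expanding and $v_0\notin\Omega$. Condition on covariates and bits $R_i$ for which this holds. The tables remain uniform.

Each monomial of $\tilde f$ is a multiple of $\prod_{v\in E}\sigma_v$ for some $E\subset\Omega$ with $|E|<s$. The nonempty set $E\cup\{v_0\}$ covers more than $J(|E|+1)/2$ vertices, so it covers some vertex exactly once. Flipping that table entry shows that $\sigma_{v_0}\prod_{v\in E}\sigma_v$ has mean zero.

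Thus $\tilde f$ is orthogonal to $f_\sigma(X_0)$, and its conditional squared error has mean at least $\epsilon^2\psi(NX_0)^2$. Averaging gives $\mathcal R(\hat f)\ge(c_\psi-o(1))\epsilon^2\ge n^{-a}$ for large $n$. ∎
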